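# Guaranteed Stability Margins of Near-Overtaking-Optimal Control with Unknown Harmonic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadratic regulator (LQR) has guaranteed stability margins. We ask how much of this guarantee survives when the controller must also come close to overtaking optimality under an unmeasured persistent disturbance. We consider linear time-invariant dynamic state feedback under the standard LQR assumptions, with independent input directions. The disturbance has $N$ known frequencies, where a constant counts once and a sinusoid twice. Its unknown amplitudes are uncorrelated and have proportional covariances.

For a constant disturbance, an explicit controller keeps the full LQR margins at every gain $k$, with a performance gap proportional to $1/k$. For $N$ frequencies, the infimum of the mean gap can be approached with an input sensitivity peak of at most $\sqrt N$, whatever the plant, and $\sqrt N$ cannot be lowered. For single-input plants, requiring a peak of at most $\gamma\in(1,\sqrt N)$ multiplies this infimum by at most $(N-1)/(\gamma^2-1)$. The worst-case factor has exact order $N/\gamma^2$ for $\sqrt2\le\gamma\le\sqrt N$. With $m$ inputs, the upper bound holds with $\gamma^2/m$ in place of $\gamma^2$, provided $\gamma^2>m$.

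## I. Introduction

After a lasting disturbance, a physical system should reach its best operating regime and spend as little as possible on the way. Both requirements are usually evaluated on a nominal model. Real actuators have gain and phase errors, so one also needs to know how close the resulting loop is to instability.

Feedback-based optimization addresses the first requirement [2]. Recent designs use estimators [3] or internal models [4] to remove time-scale separation and to handle time-varying disturbances. Li, Wang, Liu, Cao and Yang [1] treat both requirements through overtaking optimality, which had been applied to periodic tracking in [5]. For an unknown constant disturbance, they construct a primal-dual controller whose gap to the overtaking optimum decreases like the inverse of a common gain. They do not consider stability margins.

For harmonic disturbances, Lindquist and Yakubovich [6] design regulators whose average cost is optimal for all amplitudes and phases, and they note that considerable design freedom remains. Sparks and Bernstein [7] numerically minimize a criterion that includes a bound on the transient cost. Trade-offs between regret and robustness are computed for individual plants in [8].

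The classical results on margins point in opposite directions. The input sensitivity of an LQR has peak one, which gives the gain margin $(1/2,\infty)$ and a phase margin of $60^\circ$ [9], [10]. A decentralized version is given in [11]. Once an optimal estimator enters the loop, there is in general no guarantee [12]. The LQR margins are retained if a disturbance observer does not contribute to the input loop gain, as in [13]. For a disturbance entering at the input and a positive definite state weight, however, that arrangement makes the gap infinite (Remark 1).

We therefore ask: *what stability margins are compatible with the smallest possible overtaking gap, and what do better margins cost?* We are not aware of an earlier plant-independent answer. In the setting of Section II-C, the contributions are as follows.

- For constant disturbances, we give a controller of order $m$, the number of inputs, whose sensitivity peak is one and whose gap is proportional to $1/k$ (Theorem 1). In contrast, the peak of the controller of [1] with equal gains is unbounded over first-order plants (Section VI).
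- For $N$ frequencies, the infimal mean gap can be approached with peak at most $\sqrt N$ (Theorem 2). This constant and the gain margins it implies are sharp (Theorem 4).
- For single-input plants, a peak bound $\gamma\in(1,\sqrt N)$ costs a factor of at most $(N-1)/(\gamma^2-1)$ in the gap, with an extension to several inputs (Theorem 3). A factor of order $N/\gamma^2$ is sometimes unavoidable (Theorem 5).

Section II formulates the problem, and Section III reduces it to interpolation. Section IV treats constant disturbances and Section V the general case. Section VI works out an example, and Section VII concludes.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The conjugate transpose of a matrix $X$ is $X^*$. The matrix-valued Hardy spaces of the right half-plane are $H_2$ and $H_\infty$, with
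$$\|g\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|g(j\omega)\|_F^2\,d\omega .$$
The orthogonal complement $H_2^\perp$ in $L_2$ is the Hardy space of the left half-plane. A function is *real* if $g(\bar s)=\overline{g(s)}$. The real rational members of $H_\infty$ form $RH_\infty$.

### B. Preliminaries

*1) Kalman's inequality.* Let $(A,B)$ be stabilizable, $Q\succeq0$, and $(A,Q)$ detectable. Let $P\succeq0$ solve $PA+A^TP-PBB^TP+Q=0$. Put $K=B^TP$, so that $M=A-BK$ is Hurwitz. The LQR input sensitivity $S_0(s)=I-K(sI-M)^{-1}B$ satisfies [9], [10]
$$I-S_0(j\omega)^*S_0(j\omega)=B^T(j\omega I-M)^{-*}Q(j\omega I-M)^{-1}B. \tag{1}$$
In particular, $\|S_0\|_\infty=1$.

*2) Stability margins.* Add a signal $v$ at the plant input of a stable loop. The *input sensitivity* $S$ is the transfer function from $v$ to $u+v$, and its *peak* is $\|S\|_\infty$. An actuator that delivers $\Delta u$ corresponds to $v=(I-\Delta^{-1})(u+v)$. By the small-gain theorem, a peak of at most $\gamma$ guarantees stability for independent channel gains in
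$$\Big(\frac{\gamma}{\gamma+1},\ \frac{\gamma}{\gamma-1}\Big). \tag{2}$$
It also guarantees stability for phase shifts smaller than $2\arcsin\frac1{2\gamma}$.

*3) Two facts from function theory.*

- **(F1)** A measurable matrix function $\Omega$ with $I\preceq\Omega(\omega)\preceq cI$ can be written almost everywhere as $O(j\omega)O(j\omega)^*$, with $O,O^{-1}\in H_\infty$ [14].
- **(F2)** Arbitrary unimodular values at finitely many points of $j\mathbb R\cup\{\infty\}$ are attained by some finite Blaschke product [15].

### C. Problem description

As in [1], the system and the cost are
$$\dot x=Ax+Bu+Cd,\qquad J_T(u)=\frac12\int_0^T(x^TQx+u^TRu)\,dt, \tag{3}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. We use $R^{1/2}u$ as the input, so that $R=I$, and measure peaks in these coordinates. If $R$ is diagonal, the channel margins apply to the original inputs.

**Assumption 1.** $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $B$ has full column rank.

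The loop is at rest until the disturbance
$$d(t)=\sum_{i=1}^N d_ie^{j\omega_it},\qquad t\ge0,$$
sets in. The frequencies $\omega_i$ are known, distinct and symmetric about zero. Opposite frequencies have conjugate amplitudes. The case $N=1$ is the constant disturbance of [1].

**Assumption 2.** The amplitudes are random, with $\mathbb E[d_id_l^*]=0$ for $i\ne l$ and $\mathbb E[d_id_i^*]=\mu_iI$, where $\mu_i>0$.

The first condition holds for independent, uniformly distributed phases. A covariance matrix common to all frequencies can be absorbed in $C$. Both assumptions are in force throughout.

A *controller* is a finite-dimensional, proper, linear time-invariant (LTI) feedback from $x$ to $u$ that internally stabilizes (3). Let $u^\star$ be the overtaking optimal control for known $d$. The *gap* and the *mean gap* of a controller are
$$\lim_{T\to\infty}\big(J_T(u)-J_T(u^\star)\big),\qquad \mathcal G=\mathbb E\lim_{T\to\infty}\big(J_T(u)-J_T(u^\star)\big).$$
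Let $\mathcal G^\star$ be the infimum of $\mathcal G$ over all controllers. Let $\mathcal G^\star_\gamma$ be the infimum over those with peak at most $\gamma$. We study two problems.

- **P1:** Find the least $\gamma$, depending only on $N$, for which $\mathcal G^\star_\gamma=\mathcal G^\star$ always holds.
- **P2:** For smaller $\gamma$, determine how large $\mathcal G^\star_\gamma/\mathcal G^\star$ can be.

## III. Overtaking Optimal Controller and Input Sensitivity

Define
$$F_i=B^T(j\omega_iI+M^T)^{-1}P,\qquad a_i=I+F_iB .$$
Since $K=B^TP$, we have
$$a_i=S_0(j\omega_i)^*,\qquad\text{and hence}\qquad\|a_i\|\le1 . \tag{4}$$
All the guarantees below come from (4). The first lemma is the usual completion of squares, as in [1], [5].

**Lemma 1.** The control $u^\star=-Kx+\sum_iF_iCd_ie^{j\omega_it}$ is overtaking optimal. More precisely, every bounded control with bounded state has gap $\frac12\int_0^\infty\|e\|^2dt$, where
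$$e=u+Kx-\sum_iF_iCd_ie^{j\omega_it}.$$

*Proof.* The bounded function $\psi(t)=-\sum_i(j\omega_iI+M^T)^{-1}PCd_ie^{j\omega_it}$ solves $\dot\psi=-M^T\psi-PCd$, and $e=u+Kx+B^T\psi$. The Riccati equation gives
$$\tfrac12(x^TQx+u^Tu)+\tfrac{d}{dt}\big(\tfrac12x^TPx+\psi^Tx\big)=\tfrac12\|e\|^2+\psi^TCd-\tfrac12\|B^T\psi\|^2 .$$
The last two terms do not depend on the control. Integrate this identity for $u$ and for $u^\star$, and subtract.

The difference $\tilde x$ of the two states obeys $\dot{\tilde x}=M\tilde x+Be$. If $e\in L_2$, then $\tilde x\to0$ and the boundary terms cancel in the limit. Otherwise the integral diverges while the boundary terms stay bounded. ∎

The next lemma is a form of the Youla parametrization [16]. Its interpolation condition expresses the universality property studied in [6].

**Lemma 2.** For a controller applied to $\dot x=Ax+Bu+w$, let $Z$ be the closed-loop transfer function from $w$ to $u+Kx$. The functions obtained in this way are exactly the strictly proper $Z\in RH_\infty$. Moreover,
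$$S=S_0\,(I+ZB),\qquad \mathcal G=\frac12\sum_{i=1}^N\mu_i\Big\|\frac{(Z-F_i)C}{s-j\omega_i}\Big\|_2^2 . \tag{5}$$
In particular, $\mathcal G<\infty$ if and only if $Z(j\omega_i)C=F_iC$ for all $i$.

*Proof.* The signal $u+Kx$ is a linear function of the closed-loop state, so $Z$ is stable and strictly proper. Conversely, let $Z=C_z(sI-A_z)^{-1}B_z$ with $A_z$ Hurwitz, and use the controller
$$u=-Kx+C_z\eta,\qquad \eta=\xi+B_zx,\qquad \dot\xi=A_z\eta-B_z(Ax+Bu). \tag{6}$$
Then $\dot\eta=A_z\eta+B_zw$ and $\dot x=Mx+BC_z\eta+w$. This loop is stable and realizes $Z$.

For $w=Bv$ we get $x=(sI-M)^{-1}B(I+ZB)v$, which gives the formula for $S$. For $w=Cd$, the Laplace transform of $e$ is $\sum_i(Z-F_i)Cd_i/(s-j\omega_i)$. Assumption 2 removes the cross terms from $\mathbb E\|e(t)\|^2$, and Parseval's identity gives the formula for $\mathcal G$. ∎

**Remark 1.** If $\mathcal G<\infty$, the state converges to the overtaking optimal trajectory for every value of the amplitudes. A nonzero initial state does not change the gap if (6) is started with $\eta(0)=0$.

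If $C=B$ and $Q\succ0$, then $\|a_i\|<1$ by (1). A finite mean gap then forces $Z(j\omega_i)B=a_i-I\neq0$, so the disturbance estimator must alter the LQR loop.

## IV. Near-Optimal Controller for Constant Disturbances

### A. Controller design

Let $N=1$, and write $F=F_1$ and $a=a_1$. Since $a$ is a real contraction, $\ker(I-a)=\ker(I-a^T)$, and this subspace reduces $a$. Let $\Pi$ be the orthogonal projector onto it, and put
$$H=I-a^T+\Pi .$$
On the range of $\Pi$, the matrix $H$ is the identity. On the orthogonal complement, its eigenvalues are $1-\lambda$ with $|\lambda|\le1$ and $\lambda\ne1$. Hence $-H$ is Hurwitz. For $k>0$, the proposed controller is
$$u=-Kx+\eta,\qquad\eta=\xi+kHFx,\qquad\dot\xi=-kH\big(\eta+F(Ax+Bu)\big). \tag{7}$$

### B. Stability margins and performance

**Theorem 1.** For every $k>0$, the controller (7) is stabilizing and has peak one. For every constant $d$, its gap is
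$$\frac1{2k}(FCd)^TX(FCd),\qquad\text{where } H^TX+XH=I .$$

*Proof.* The controller is (6) with $Z=(sI+kH)^{-1}kHF$. Thus $e(t)=-\exp(-kHt)FCd$, which gives the gap. Further,
$$I+ZB=(sI+kH)^{-1}(sI+kHa).$$
Since $\Pi(I-a)=0$, the matrix $H(I-a)=(I-a)^T(I-a)$ is symmetric. The terms linear in $\omega$ therefore cancel in
$$(j\omega I+kH)(j\omega I+kH)^*-(j\omega I+kHa)(j\omega I+kHa)^*=k^2H(I-aa^T)H^T\succeq0 .$$
Hence $\|I+ZB\|_\infty\le1$. The claim follows from (5) and $S(\infty)=I$. ∎

The controller of [1] has order $2n$ and needs an additional stability assumption on its primal-dual dynamics when $Q$ is singular. The controller (7) has order $m$ and needs no such assumption.

## V. Transient Performance under Margin Constraints

### A. Performance index

Let $a=(a_1,\dots,a_N)$ be any matrices of a common size, conjugate at opposite frequencies. Let $\mathcal A(a)$ be the set of analytic functions $\Phi$ on the right half-plane with $(\Phi-a_i)/(s-j\omega_i)\in H_2$ for all $i$. Such a function determines its data $a_i$, so we may write
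$$\mathcal D(\Phi)=\sum_i\mu_i\Big\|\frac{\Phi-a_i}{s-j\omega_i}\Big\|_2^2 .$$
By (5), a finite mean gap equals $\frac12\mathcal D(ZC)$.

Up to a conformal map, $\mathcal D$ is the harmonically weighted Dirichlet integral of a finitely atomic measure [17], [18]. Its unconstrained minimization is a Wiener–Hopf calculation, which we need in explicit form. Put
$$V(\omega)=\sum_i\frac{\mu_i}{(\omega-\omega_i)^2},\qquad q(s)=\prod_i(s-j\omega_i).$$
The even polynomial $|q(j\omega)|^2V(\omega)$ is strictly positive. It therefore equals $|p(j\omega)|^2$ for a real Hurwitz polynomial $p$ of degree $N-1$ with positive leading coefficient. Define
$$W=\frac pq=\sum_i\frac{r_i}{s-j\omega_i},\qquad \ell_i=\frac{r_i}{(s-j\omega_i)W}.$$
Since $|W(j\omega)|^2=V(\omega)$, we have $|r_i|^2=\mu_i$. The rational functions $\ell_i$ lie in $H_\infty$ and satisfy
$$\ell_i(j\omega_l)=\delta_{il},\qquad\sum_i\ell_i=1,\qquad\sum_i|\ell_i(j\omega)|^2=1. \tag{8}$$

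Let $\hat a(\omega)=\sum_i|\ell_i(j\omega)|^2a_i$. Convexity of the squared norm gives
$$\|W(\Phi-\hat a)\|_2^2\le\mathcal D(\Phi),\qquad\Phi\in\mathcal A(a). \tag{9}$$

**Lemma 3.** Let $\Phi_0=\sum_ia_i\ell_i$. Then $\mathcal A(a)=\{\Phi_0+g/W:g\in H_2\}$, and
$$\mathcal D(\Phi_0+g/W)=\mathcal D(\Phi_0)+\|g\|_2^2 . \tag{10}$$
If all $\|a_i\|\le1$, then $\|\Phi_0\|_\infty\le\sqrt N$, and $\Phi_1=\sum_ia_i\ell_i^2\in\mathcal A(a)$ satisfies $\|\Phi_1\|_\infty\le1$.

*Proof.* If $E/(s-j\omega_i)\in H_2$ for all $i$, then $WE\in H_2$. Conversely, for $g\in H_2$ we have $g/((s-j\omega_i)W)=g\ell_i/r_i\in H_2$, and $\mathcal D(g/W)=\|g\|_2^2$ by (8).

The cross term in (10) is twice the real part of the inner product of $g$ with
$$\sum_i\frac{r_i\bar\ell_i\,(\Phi_0-a_i)}{s-j\omega_i}=W(\Phi_0-\hat a)=\sum_ia_ir_i\,\frac{1-\overline{\ell_i(-\bar s)}}{s-j\omega_i},\qquad s=j\omega .$$
The singularities at the points $j\omega_i$ are removable. The last expression is strictly proper and has all its poles in the open right half-plane. It thus lies in $H_2^\perp$, and the cross term vanishes.

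The two norm bounds follow from (8), using Cauchy–Schwarz for the first. ∎

Controllers correspond to rational functions with a prescribed value at infinity. The next lemma, proved in the Appendix, shows that this restriction does not matter for infima.

**Lemma 4.** Let $\Phi\in\mathcal A(a)$ be real with $\|\Phi\|_\infty<\gamma$, and let $D$ be a real matrix with $\|D\|<\gamma$. There are $\Phi^{(k)}\in RH_\infty\cap\mathcal A(a)$ such that
$$\Phi^{(k)}(\infty)=D,\qquad\|\Phi^{(k)}\|_\infty<\gamma,\qquad\|W(\Phi^{(k)}-\Phi)\|_2\to0 .$$

We next separate the part of the disturbance that enters through the actuators. Let $\Pi_d$ be the orthogonal projector onto $\{d:Cd\in\operatorname{range}B\}$. Write $C\Pi_d=BC_1$, $C_2=C(I-\Pi_d)$ and $\Sigma=C_1C_1^T$. Then
$$CC^T=B\Sigma B^T+C_2C_2^T,\qquad\operatorname{range}B\cap\operatorname{range}C_2=\{0\}. \tag{11}$$
Let $\nu\le m$ be the number of distinct eigenvalues of $\Sigma$. In particular, $\nu=1$ if $m=1$ or $C=B$.

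Finally, put $Z_0=\sum_iF_i\ell_i$. For the data (4) we have $\Phi_0=I+Z_0B$.

**Lemma 5.** Let $a$ be the data (4) and let $\gamma>1$. Every real $\Phi\in\mathcal A(a)$ with $\|\Phi\|_\infty<\gamma$ satisfies
$$\mathcal G_\gamma^\star\le\tfrac12\mathcal D(Z_0C)+\tfrac12\|W(\Phi-\Phi_0)\Sigma^{1/2}\|_2^2 .$$

*Proof.* By (11), $B$ has a left inverse $B^\dagger$ with $B^\dagger C_2=0$. Use Lemma 4 to approximate $\Phi$ by $\Phi^{(k)}$ with $\Phi^{(k)}(\infty)=I$. Use it again, with any sufficiently large norm bound, to approximate $Z_0$ by strictly proper $\tilde Z^{(k)}$. Put
$$Z^{(k)}=(\Phi^{(k)}-I)B^\dagger+\tilde Z^{(k)}(I-BB^\dagger).$$
This function is strictly proper, with $Z^{(k)}(j\omega_i)=F_i$ and $I+Z^{(k)}B=\Phi^{(k)}$. By (5), it defines a controller with peak below $\gamma$. By (10), its mean gap is
$$\tfrac12\mathcal D(Z_0C)+\tfrac12\|W(Z^{(k)}-Z_0)C\|_2^2 .$$
The function inside the norm converges in $H_2$ to $W(\Phi-\Phi_0)B^\dagger C$. Since $(B^\dagger C)(B^\dagger C)^T=\Sigma$, the claim follows. ∎

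### B. Margins at the optimal performance

**Theorem 2.** We have
$$\mathcal G^\star_{\sqrt N}=\mathcal G^\star=\tfrac12\mathcal D(Z_0C).$$
This number is zero if and only if $F_1C=\dots=F_NC$.

*Proof.* By (5) and (10), every controller has $\mathcal G\ge\frac12\mathcal D(Z_0C)$. This bound is zero exactly when $Z_0C$ is constant.

For $N=1$, Theorem 1 shows that the bound is approached with peak one. For $N\ge2$ and $0<t<1$, the function $(1-t)\Phi_0+t\Phi_1$ has norm below $\sqrt N$, by (4) and Lemma 3. Apply Lemma 5 and let $t\to0$. ∎

### C. Performance under stricter margins

To lower the peak, we penalize large singular values of $\Phi$. The main point is that the penalized minimizer, multiplied by a spectral factor of the penalty's derivative, again has norm at most $\sqrt N$. A penalty of bounded slope therefore enforces the constraint exactly.

**Lemma 6.** Let $a$ be any data with $\|a_i\|\le1$. Let $1<\beta<\sqrt N$ and $\gamma>\beta$. There is a real $\Phi\in\mathcal A(a)$ with
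$$\|\Phi\|_\infty\le\gamma,\qquad\|W(\Phi-\Phi_0)\|_2^2\le\frac{N-\beta^2}{\beta^2-1}\,\mathcal D(\Phi_0).$$

*Proof.* *Step 1: the penalty.* Put $\kappa=N/\beta^2-1$. Let $\rho$ be the convex $C^1$ function with $\rho(0)=0$ whose derivative is zero on $[0,\beta^2]$, equal to $\kappa$ on $[\gamma^2,\infty)$, and affine in between. For $g\in H_2$ and $\Phi=\Phi_0+g/W$, define
$$\mathcal P(g)=\frac1{2\pi}\int V\operatorname{tr}\rho(\Phi^*\Phi)\,d\omega .$$
This functional is convex, because $\Phi\mapsto\Phi^*\Phi$ is matrix convex and $\operatorname{tr}\rho$ is convex and monotone. It is lower semicontinuous by Fatou's lemma.

Since $\|\hat a\|\le1$, Young's inequality gives
$$\Phi^*\Phi-\beta^2I\preceq\frac{\beta^2}{\beta^2-1}(\Phi-\hat a)^*(\Phi-\hat a).$$
Combining this with $\rho(t)\le\kappa(t-\beta^2)_+$ and (9), we obtain
$$\mathcal P(g)\le\frac{\kappa\beta^2}{\beta^2-1}\,\mathcal D(\Phi)=\frac{N-\beta^2}{\beta^2-1}\,\mathcal D(\Phi)<\infty. \tag{12}$$

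Thus $\|g\|_2^2+\mathcal P(g)$ has a unique minimizer $g\in H_2$. The functional is invariant under $g(s)\mapsto\overline{g(\bar s)}$, so $g$ is real. Comparison with zero gives $\|g\|_2^2\le\mathcal P(0)$, which by (12) is the second assertion. It remains to bound the corresponding $\Phi$.

*Step 2: stationarity.* Let $Y=\rho'(\Phi^*\Phi)$ on the imaginary axis, so that $0\preceq Y\preceq\kappa I$. Where $Y\ne0$ we have $\|\Phi\|>\beta$, and hence $\|\Phi\|\le\frac\beta{\beta-1}\|\Phi-\hat a\|$. Therefore $W\Phi Y\in L_2$ by (9).

By convexity and (12), we may differentiate $\mathcal P$ along lines under the integral sign. Its derivative in the direction $g_1$ is $2\operatorname{Re}\langle W\Phi Y,g_1\rangle$. Consequently $h:=g+W\Phi Y$ lies in $H_2^\perp$, and
$$W\Phi\,(I+Y)=W\Phi_0+h. \tag{13}$$

*Step 3: a rational function.* By (F1), $I+Y=OO^*$ with $O,O^{-1}\in H_\infty$, and $\|O^{-1}\|_\infty\le1$. The function $G(s)=\big(O(-\bar s)^{-1}\big)^*$ is analytic and contractive in the left half-plane. On the axis, (13) becomes
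$$W\Phi O=(W\Phi_0+g)\,O=(W\Phi_0+h)\,G. \tag{14}$$

Multiply (14) by $q/(s+1)^N$, and note that $qW\Phi_0$ is a polynomial of degree less than $N$. The middle expression then lies in $H_2$. The right one lies in $\big(\frac{s-1}{s+1}\big)^NH_2^\perp$. The intersection of these spaces is $H_2\ominus\big(\frac{s-1}{s+1}\big)^NH_2$, which consists of the polynomials of degree less than $N$ divided by $(s+1)^N$.

Hence the function in (14) equals
$$\sum_i\frac{c_i}{s-j\omega_i}$$
for some matrices $c_i$. By uniqueness of boundary values, this sum also equals $(W\Phi_0+h)G$ throughout the left half-plane.

*Step 4: the residues.* Let $s=j\omega_i-t$ with $t\downarrow0$. Since $h\in H_2^\perp$, we have $\|h(s)\|\le\|h\|_2/\sqrt{2t}$. Thus $(s-j\omega_i)(W\Phi_0+h)\to a_ir_i$. As $\|G\|\le1$, it follows that $\|c_i\|\le\sqrt{\mu_i}$. Almost everywhere on the axis, therefore,
$$\|\Phi O\|\le V^{-1/2}\sum_i\frac{\sqrt{\mu_i}}{|\omega-\omega_i|}\le\sqrt N .$$

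This says that $\Phi\big(I+\rho'(\Phi^*\Phi)\big)\Phi^*\preceq NI$. Every singular value $\sigma$ of $\Phi(j\omega)$ thus satisfies
$$\sigma^2\big(1+\rho'(\sigma^2)\big)\le N .$$
For $\sigma\ge\gamma$, the left side is $\sigma^2N/\beta^2>N$. Hence $\|\Phi(j\omega)\|\le\gamma$ almost everywhere. Since $\Phi/(s+1)\in H_2$, Smirnov's maximum principle gives $\|\Phi\|_\infty\le\gamma$. ∎

**Theorem 3.** If $\nu<\gamma^2<N$, then
$$\mathcal G^\star_\gamma\le\frac{N-1}{\gamma^2/\nu-1}\,\mathcal G^\star .$$
In particular, if $m=1$ or $C=B$, then $\mathcal G^\star_\gamma\le\frac{N-1}{\gamma^2-1}\mathcal G^\star$ for all $\gamma\in(1,\sqrt N)$.

*Proof.* Write the spectral decomposition $\Sigma=\sum_{l=1}^\nu\sigma_lU_lU_l^T$, where $[U_1\ \cdots\ U_\nu]$ is orthogonal. Choose $1<\beta<\gamma'<\gamma/\sqrt\nu$. For each $l$, apply Lemma 6 to the data $(a_iU_l)_i$ with bound $\gamma'$, and call the result $\Psi_l$.

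The function $\Phi=\sum_l\Psi_lU_l^T$ lies in $\mathcal A(a)$. Since $\Phi\Phi^*=\sum_l\Psi_l\Psi_l^*$, it satisfies $\|\Phi\|_\infty\le\sqrt\nu\gamma'<\gamma$. Moreover,
$$\|W(\Phi-\Phi_0)\Sigma^{1/2}\|_2^2=\sum_l\sigma_l\|W(\Psi_l-\Phi_0U_l)\|_2^2\le\frac{N-\beta^2}{\beta^2-1}\,\mathcal D(\Phi_0\Sigma^{1/2}).$$
By (11), $\mathcal D(\Phi_0\Sigma^{1/2})\le\mathcal D(Z_0C)=2\mathcal G^\star$. Lemma 5 now gives $\mathcal G_\gamma^\star\le\frac{N-1}{\beta^2-1}\mathcal G^\star$. Let $\beta\uparrow\gamma/\sqrt\nu$. ∎

### D. Sharpness

In this subsection $m=1$ and $C=B$. A controller with finite mean gap then has $\Phi=1+ZB\in\mathcal A(a)$, with $S=S_0\Phi$ and $\mathcal G=\frac12\mathcal D(\Phi)$. We first show that the data (4) can have essentially arbitrary phases.

**Lemma 7.** Let $b_1,\dots,b_N$ be unimodular and conjugate at opposite frequencies, and let $\eta>0$. There are a controllable single-input pair $(A,B)$ and a weight $Q\succ0$ such that $|S_0(j\omega_i)-b_i|<\eta$ for all $i$ and $|S_0(j\omega)|>1-\eta$ for all $\omega$.

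*Proof.* By (F2), some finite Blaschke product $\Theta_1$ equals $b_i$ at $j\omega_i$, equals $1$ at infinity, and equals $-1$ at a further conjugate pair of points. The function $H_1=(1+\Theta_1)/(1-\Theta_1)$ has positive real part in the right half-plane and is imaginary on the axis. Its poles are simple and have positive residues.

Put $\tilde H(s)=\frac12\big(H_1(s)+\overline{H_1(\bar s)}\big)$. This preserves the prescribed values and poles. Hence $\Theta=(\tilde H-1)/(\tilde H+1)$ is a real, nonconstant Blaschke product with the same prescribed values as $\Theta_1$. It has the form $(-1)^n\chi(-s)/\chi(s)$, with $\chi$ real, monic and Hurwitz of degree $n$.

Choose a controllable pair with $\det(sI-A)=(-1)^n\chi(-s)$, and let $Q=\epsilon I$. Then $S_0=\det(sI-A)/\det(sI-M)$, and (1) reads
$$|\det(j\omega I-M)|^2=|\chi(j\omega)|^2+\epsilon\|\operatorname{adj}(j\omega I-A)B\|^2 .$$
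As $\epsilon\to0$, the Hurwitz polynomial $\det(sI-M)$ tends to $\chi$. Hence $S_0\to\Theta$ in $H_\infty$. ∎

Together with Theorem 2, the next theorem solves **P1**.

**Theorem 4.** Take any $N\ge2$ frequencies as in Section II-C, with all $\mu_i=1$. Let $1<\gamma<\sqrt N$ and $\tau\in\{1,-1\}$. There are a single-input plant with $C=B$ and $Q\succ0$, and a number $\delta>0$, such that every controller with $\mathcal G\le\mathcal G^\star+\delta$

1. has peak greater than $\gamma$, and
2. is destabilized by the actuator gain $\Delta=\gamma/(\gamma-\tau)$.

*Proof.* Here $|r_i|=1$ and $sW(s)\to\sqrt N$ as $s\to\infty$, so $\ell_i(\infty)=r_i/\sqrt N$. Apply Lemma 7 with $b_i=\tau r_i$. The real number
$$\Phi_0(\infty)=\frac1{\sqrt N}\sum_i\overline{S_0(j\omega_i)}\,r_i$$
lies within $\eta\sqrt N$ of $\tau\sqrt N$. For small $\eta$, there is therefore a real $s_0>0$ with $\tau S_0(s_0)\Phi_0(s_0)>\gamma$.

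By (10), a controller with $\mathcal G\le\mathcal G^\star+\delta$ has $\Phi=\Phi_0+g/W$ with $\|g\|_2^2\le2\delta$. Point evaluation is continuous on $H_2$, so $\tau S(s_0)>\gamma$ if $\delta$ is small. This proves the first assertion.

The function $S$ is real on the positive axis and $S(\infty)=1$. Hence $S(s_1)=\tau\gamma$ for some $s_1>s_0$. Then $(1-\Delta^{-1})S(s_1)=1$, so $s_1$ is an eigenvalue of the perturbed loop. ∎

Thus neither end of the interval (2) with $\gamma=\sqrt N$ can be improved.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. For all $N\ge2$ and $\gamma\ge1$, some single-input problem with $N$ frequencies, $C=B$ and $Q\succ0$ satisfies
$$\mathcal G^\star>0,\qquad\mathcal G_\gamma^\star\ge c\,\frac N{\gamma^2}\,\mathcal G^\star .$$

*Proof.* We take $c=10^{-7}$ and make no attempt to optimize it. If $cN\le\gamma^2$, any problem with $\mathcal G^\star>0$ will do. Those of Theorem 4 qualify, since $|\Phi_0(\infty)|>1$ shows that $\Phi_0$ is not constant. Assume from now on that $cN>\gamma^2$.

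*Step 1: the frequencies.* Let
$$\theta_i=\frac{(2i-1)\pi}{2N},\qquad\omega_i=\cos\theta_i,\qquad\mu_i=\frac{\sin^2\theta_i}N .$$
Every $\theta\in[0,\pi]$ lies within $\frac\pi{2N}$ of some $\theta_i$, and $\sin\theta_i\ge1/N$. For that index, $|\cos\theta-\omega_i|\le\frac\pi{2N}(1+\frac\pi2)\sin\theta_i$. Therefore
$$V\ge N/17\quad\text{on }[-1,1]. \tag{15}$$

*Step 2: an inexpensive interpolant with a large peak.* Put $\Lambda=10\gamma$ and $\phi(s)=\Lambda^{(2/\pi)\arctan s}$. This is a real analytic function on the right half-plane with $1\le|\phi|\le\Lambda$. Its boundary modulus is $1$ for $|\omega|<1$ and $\Lambda$ for $|\omega|>1$.

Let $\delta_i=1-|\omega_i|$. For $|\omega-\omega_i|\le\delta_i/2$,
$$\Big|\frac{d}{d\omega}\phi(j\omega)\Big|=\frac{2\log\Lambda}{\pi(1-\omega^2)}\le\frac\Lambda{\delta_i}.$$
Use this bound near $\omega_i$ and the bound $|\phi|\le\Lambda$ elsewhere. This gives
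$$\int\frac{|\phi(j\omega)-\phi(j\omega_i)|^2}{(\omega-\omega_i)^2}\,d\omega\le\frac{\Lambda^2+16\Lambda^2}{\delta_i}.$$
Since $\mu_i\le2\delta_i/N$, we get $\mathcal D(\phi)\le17\Lambda^2/\pi<600\gamma^2$.

Apply Lemma 7 with $b_i=\overline{\phi(j\omega_i)}$, and let $a$ be the resulting data (4). Put
$$\tilde\phi=\phi+\sum_i\big(a_i-\phi(j\omega_i)\big)\ell_i\in\mathcal A(a).$$
Choose $\eta\le1/10$ so small that $\|\tilde\phi-\phi\|_\infty\le1/20$ and
$$2\mathcal G^\star\le\mathcal D(\tilde\phi)\le600\gamma^2. \tag{16}$$

*Step 3: interpolants with a small peak are expensive.* Let $\Phi\in\mathcal A(a)$ satisfy $\|\Phi\|_\infty\le\Lambda/9$. Since $|S_0|>9/10$ on the axis, this covers every controller with finite mean gap and peak at most $\gamma$.

The function $\psi=\Phi/\phi\in H_\infty$ satisfies $|\psi(j\omega)|\le1/9$ for $|\omega|>1$. Let $\varepsilon$ be the mean of $|1-\psi(j\omega)|$ over $[-1,1]$ for the probability measure $\frac2\pi\frac{d\omega}{1+\omega^2}$. This interval has harmonic measure $1/2$ at $s=1$. The Poisson inequality for $\log|\psi|$ and $\log|1-\psi|$, followed by Jensen's inequality, gives
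$$1\le|\psi(1)|+|1-\psi(1)|\le\sqrt{\frac{1+\varepsilon}9}+\sqrt{\frac{10\varepsilon}9}.$$
Hence $\varepsilon>1/4$. As $|\phi|=1$ on the interval, the mean of $|\Phi-\tilde\phi|$ exceeds $1/5$. Therefore $\int_{-1}^1|\Phi-\tilde\phi|^2d\omega\ge\pi/50$.

By (15) and (10),
$$\frac N{1700}\le\|W(\Phi-\tilde\phi)\|_2^2\le2\mathcal D(\Phi)+2\mathcal D(\tilde\phi).$$
Thus $\mathcal D(\Phi)\ge N/3400-600\gamma^2\ge N/5000$, and so $2\mathcal G^\star_\gamma\ge N/5000$. Together with (16), this gives the claimed inequality.

Finally, if all $a_i$ were equal, the constant interpolant would contradict $\mathcal D(\Phi)\ge N/5000$. Hence $\mathcal G^\star>0$ by Theorem 2. ∎

Theorems 2, 3 and 5 solve **P2** up to absolute constants for single-input plants and $\sqrt2\le\gamma\le\sqrt N$. In that range, the worst-case ratio $\mathcal G_\gamma^\star/\mathcal G^\star$ lies between $cN/\gamma^2$ and $2N/\gamma^2$.

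## VI. Case Study

Consider $\dot x=\alpha x+u+d$ with $\alpha>0$ and $Q=R=1$. With $\varrho=\sqrt{\alpha^2+1}$, we have $K=\alpha+\varrho$ and $S_0=(s-\alpha)/(s+\varrho)$.

### A. Constant disturbance

With both gains equal to $k$, the primal-dual controller of [1] is
$$\dot y=-k(y+\alpha\lambda),\qquad\dot\lambda=k(\alpha y-\lambda+w),\qquad u=-K(x-y)-\lambda .$$
Here $w=\dot x-\alpha x-u$, and the derivative is eliminated by using $\lambda-kx$ as a state. With $\sigma=s/k$, direct elimination gives
$$1+Z=\frac{\sigma^2+\sigma-\alpha\varrho}{\sigma^2+2\sigma+\varrho^2}.$$
At $\sigma=j\varrho$, the modulus is at least $(\alpha+\varrho)/2$. Since $|S_0|\ge\alpha/\varrho$ on the axis,
$$\|S\|_\infty\ge\alpha/2\qquad\text{for every }k>0 .$$
This tuning therefore has no plant-independent bound on its peak, however the common gain is chosen.

The controller (7) has $H=1+\alpha/\varrho$ and
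$$S=\frac{s-\alpha}{s+\varrho}\cdot\frac{s-kH\alpha/\varrho}{s+kH}.$$
Its peak is one and its gap is $Hd^2/(4k)\le d^2/(2k)$, for every $\alpha$.

### B. One sinusoid

Take the frequencies $\pm\omega_0$ with weight $\mu$, and let $a=\overline{S_0(j\omega_0)}$. Then $W=\sqrt{2\mu}\,(s+\omega_0)/(s^2+\omega_0^2)$, and Theorem 2 gives
$$\Phi_0=\operatorname{Re}a+\operatorname{Im}a\,\frac{s-\omega_0}{s+\omega_0},\qquad\mathcal G^\star=\frac{\mu(\operatorname{Im}a)^2}{\omega_0}>0 .$$
Unlike the constant case, the mean gap of LTI controllers is bounded away from zero.

If $\omega_0=\alpha\tan(\pi/8)$ and $\alpha\to\infty$, then $a\to-e^{j\pi/4}$ and $\Phi_0(\infty)\to-\sqrt2$. For $N=2$, the bound $\sqrt N$ is therefore approached by first-order plants.

## VII. Conclusion

Under Assumptions 1 and 2, LTI state feedback can approach the smallest mean overtaking gap with margins that depend only on the number of disturbance frequencies. The sharp peak bound is $\sqrt N$, which recovers the LQR margins for a constant disturbance. For single-input plants, a smaller peak $\gamma\ge\sqrt2$ has a worst-case price of order $N/\gamma^2$.

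The margins guarantee stability of the perturbed loop, while the gap refers to the nominal one. As in [1], the controllers used to approach the infima have growing bandwidth, and measurement noise is not modeled. We have not determined the worst-case price as $\gamma\downarrow1$ for $N\ge2$, or whether the factor $\nu$ in Theorem 3 is necessary.

## Appendix

*Proof of Lemma 4.* We first note that small interpolation errors can be repaired. Suppose that $\Psi_k\in RH_\infty$ satisfy
$$\sup_k\|\Psi_k\|_\infty<\gamma,\qquad\Psi_k(j\omega_i)\to a_i,\qquad\mathcal D(\Psi_k-\Phi)\to0. \tag{A.1}$$
Add to $\Psi_k$ the real rational function
$$\sum_i\big(a_i-\Psi_k(j\omega_i)\big)\frac{1+j\omega_i}{1+s}\,\ell_i .$$
This correction vanishes at infinity and tends to zero both in $H_\infty$ and in $\mathcal D$. For large $k$, the sum $\Phi^{(k)}$ lies in $\mathcal A(a)$ and has norm below $\gamma$. Moreover, $\|W(\Phi^{(k)}-\Phi)\|_2^2=\mathcal D(\Phi^{(k)}-\Phi)\to0$. It suffices, therefore, to establish (A.1) in each of two steps.

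*Step 1: rationality.* We use Fejér means. Their convergence in weighted Dirichlet spaces is known [19], and we include the short argument for this case.

Regard $\Phi$ as a power series in $z=(1-s)/(1+s)$. Let $\sigma_L$ multiply the coefficient of $z^l$ by $(1-l/L)_+$. Then $\sigma_L\Phi\in RH_\infty$, and $\|\sigma_L\Phi\|_\infty\le\|\Phi\|_\infty$ because the Fejér kernel is positive.

Fix $i$. Let $z_i$ be the image of $j\omega_i$, and put $\zeta=\bar z_iz$. We have
$$z-z_i=\frac{-2(s-j\omega_i)}{(1+s)(1+j\omega_i)}.$$
Hence the $i$th term of $\mathcal D$ is a fixed multiple of the squared Hardy norm, on the disc, of the difference quotient at $\zeta=1$. In particular, $\Phi=a_i+(1-\zeta)f$, where $f=\sum_lf_l\zeta^l$ has square-summable coefficients. Termwise calculation gives
$$\sigma_L\Phi-\Phi=(1-\zeta)(\sigma_Lf-f)+e_L,\qquad e_L=\frac1L\sum_{l<L}f_l\zeta^{l+1}.$$
Here $\sigma_Lf\to f$ in the Hardy norm. Both $\|e_L(1)\|_F$ and the Hardy norm of $(e_L-e_L(1))/(1-\zeta)$ are at most $L^{-1/2}\sum_{l<L}\|f_l\|_F$. This tends to zero for a square-summable sequence. Thus (A.1) holds, and we may assume that $\Phi\in RH_\infty$.

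*Step 2: the value at infinity.* Put
$$b_k(s)=\frac1L\sum_{l=1}^L\frac s{s+2^lk}.$$
For $t>0$ we have $(|\omega|+t)/\sqrt{\omega^2+t^2}\le1+\min(|\omega|/t,\ t/|\omega|)$. Summing two geometric series gives $|b_k|+|1-b_k|\le1+4/L$ on the axis.

Fix $L$ with $(1+4/L)\max(\|\Phi\|_\infty,\|D\|)<\gamma$, and set $\Psi_k=(1-b_k)\Phi+b_kD$. Then $\Psi_k(\infty)=D$, and the first two conditions in (A.1) hold as $k\to\infty$.

With $E=D-\Phi$, the $i$th difference quotient of $\Psi_k-\Phi=b_kE$ is
$$b_k\,\frac{E-E(j\omega_i)}{s-j\omega_i}+\frac{b_k-b_k(j\omega_i)}{s-j\omega_i}\,E(j\omega_i).$$
The first term tends to zero in $H_2$ by dominated convergence. For the second, the difference quotient of $s/(s+t)$ is $t/((s+t)(j\omega_i+t))$, whose norm is at most $(2t)^{-1/2}$. This proves the third condition. ∎
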